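# Tight Probe Bounds for Chamfer Nearest Neighbor Search in Doubling Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval compares sets of vectors by the Chamfer distance. Suppose that every set has at most $k$ vectors, that the dataset has doubling dimension $x$, and that the asymmetry between a query and its nearest neighbor is at most $\beta$. For $\epsilon\le1$, Gollapudi et al. (2025) find a $(1+\epsilon)$-approximate nearest neighbor by examining $O(k(\beta+k)/\epsilon)^x$ documents, up to logarithmic factors.

We determine how far this bound can be improved:

- For algorithms that access the query through its distances to document vectors, the optimal number of documents examined is $\Theta(k(\beta+k/x)/\epsilon)^x$, again for $\epsilon\le 1$ and up to logarithmic factors. The lower bound allows unlimited preprocessing. The upper bound is attained by greedy search with random weights on the query vectors.
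- For algorithms that see only query-to-document Chamfer scores, the earlier bound is optimal up to the constant in the base and logarithmic factors.
- For fixed $x$, the Strong Exponential Time Hypothesis rules out query time $O(k^{2x-\delta})$ with polynomial preprocessing, for every $\delta>0$. This holds even for sets of real numbers and any constant approximation.

## 1. Introduction

In multi-vector retrieval, a query $q$ and a document $p$ are collections of embeddings (Khattab & Zaharia, 2020). The Chamfer distance $C(q,p)$ matches each query vector to its closest document vector and adds up the distances. It is not a metric, so the analysis of the DiskANN graph index (Jayaram Subramanya et al., 2019) by Indyk & Xu (2023) does not apply to it.

Gollapudi et al. (2025) extended that analysis using a weakened triangle inequality. In the notation of the abstract, their search cost is $O(\Lambda)^x$ up to logarithmic factors, where

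$$\Lambda=k^2+\frac{k(\beta+k)}{\epsilon}.$$

This is roughly $k^{2x}$ times the single-vector cost. They observe that their analysis is tight when $k=\beta=1$, which leaves the dependence on $k$ and $\beta$ open. Other known lower bounds do not settle it:

- **Doubling metrics.** Krauthgamer & Lee (2005) and Har-Peled & Mendel (2006) bound the number of distance evaluations, the latter by $(1/\epsilon)^{\Omega(x)}$. Lu & Tao (2025) bound the size of search graphs. All of these concern a single metric.
- **Asymmetric distances.** Gottlieb & Ozeri (2019) show that search in a doubling quasi-metric can require a linear scan, but they place no bound on the asymmetry.
- **Single-vector encodings.** Jayaram (2026) and Jayaram et al. (2026) bound the dimension needed to approximate Chamfer similarity by an inner product. This does not constrain an index that works on the sets themselves.

There is also a reason to expect a better algorithm. Computing $C(q,p)$ produces one distance per query vector, and greedy search keeps only their sum. We therefore ask:

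*How much of the factor $k^{2x}$ is inherent in Chamfer search, and how much comes from using the score as a black box?*

**Our Results:** We count *probes*, where a probe of a document reveals all distances between its vectors and those of the query. The answer is governed by

$$\Gamma=1+\frac{k(\beta+k/x)}{\epsilon}.$$

1. **Lower Bound.** Every randomized algorithm needs $\Omega(\Gamma)^x$ probes, even on a high-dimensional Euclidean dataset on which Chamfer is a true metric (Theorem 3.1).
2. **Matching Algorithms.** $O(\Gamma)^x$ probes suffice, up to logarithmic factors and, when $\epsilon>1$, a factor $k$ (Theorem 3.3). For $\epsilon\le1$ the algorithm is also computationally efficient.
3. **Cost of the Black Box.** An algorithm that sees only the scores $C(q,p)$ needs $\Omega(\Lambda)^x$ of them (Theorem 3.4). For constant $\beta,\epsilon$ and $x=\Omega(k)$, the two complexities are $\Theta(k)^x$ and $\Theta(k^2)^x$.
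4. **Hardness on the Line.** For fixed $x$, under SETH and with polynomial preprocessing, access to coordinates cannot reduce the exponent $2x$, even in dimension one (Theorem 3.5).

The term $k/x$ has the same origin in both bounds. A query tells us roughly where the vectors of its nearest neighbor lie, but not how many lie at each place. These multiplicities can be guessed to precision $k/x$ in $2^{O(x)}$ attempts. Conversely, a document has room to hide $x$ bits in $O(x)$ multiplicities of size about $k/x$.

## 2. Preliminaries

Vectors lie in a space with metric $m$. A document or query is a nonempty list of at most $k$ vectors. As in the matrix notation of Gollapudi et al. (2025), vectors may repeat. Logarithms are in base 2, and $O(\Gamma)^x$ and $\Omega(\Gamma)^x$ mean $(c\Gamma)^x$ for an absolute constant $c>0$.

**Definition 2.1** (Weighted Chamfer distance)**.** Write $m(z,p)=\min_{y\in p}m(z,y)$. For nonnegative weights $W$, let

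$$C_W(q,p)=\sum_i W_i\,m(q_i,p).$$

The Chamfer distance $C$ is the case in which every $W_i=1$.

For a dataset $P$ of $n\ge2$ documents, let $C_{\min}>0$ and $C_{\max}$ be the extreme distances between distinct documents. The aspect ratio is $\Delta=C_{\max}/C_{\min}$.

**Definition 2.2** (Doubling dimension)**.** Let $B(v,R)=\{p\in P: C(p,v)\le R\}$. The doubling dimension is at most $x$ if every ball is covered by at most $2^x$ balls of half the radius centered at its own members. We take $b=2^x$ to be an integer with $b\ge2$.

**Definition 2.3** (Balanced query)**.** For $\beta\ge1$, a query $q$ is $\beta$-balanced if it has a nearest neighbor $a\in P$ with $C(a,q)\le\beta\, C(q,a)$.

The search problem is to return, for every $\beta$-balanced $q$ and with probability at least $2/3$, a document $p$ with $C(q,p)\le(1+\epsilon)C(q,a)$.

**Definition 2.4** (Probes)**.** A *full probe* of $p\in P$ returns all distances $m(q_i,y)$ for $y\in p$. A *score probe* returns only $C(q,p)$. The algorithm knows $P$, and it learns about $q$ only through probes. Its cost is the worst-case number of probes.

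The direct evaluation of $C(q,p)$ already computes everything that a full probe returns. The next lemma explains why the extra information helps.

**Lemma 2.5** (Multiplicity lemma)**.** *Assign each vector of a document $a$ to a closest vector of $q$, and let $w_i$ be the number assigned to $q_i$. For every document $p$ and vector $z$,*

$$|C_w(q,p)-C(a,p)|\le C(a,q), \tag{1}$$

$$m(z,p)\le m(z,a)+C(a,p). \tag{2}$$

*Proof.* If $y\in a$ is assigned to $q_i$, then $|m(q_i,p)-m(y,p)|\le m(y,q)$. Summing over $y$ gives (1). For (2), pass through the vector $y\in a$ closest to $z$ and use $m(y,p)\le C(a,p)$. □

**Reachable Graphs Review.** Let $N[v]$ consist of $v$ and its out-neighbors in a graph on $P$. The graph is *$\alpha$-reachable* if for all $v,a\in P$ some $t\in N[v]$ has $C(a,t)\le C(a,v)/\alpha$. Gollapudi et al. (2025) use this order of arguments in their convergence proof, although their Definition 3.3 displays the opposite order. Our hard datasets have doubling dimension at most $x$ under either orientation of the balls.

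**Lemma 2.6** (Gollapudi et al., 2025, Lemma 3.5)**.** *For $\alpha\ge1$, there is an $\alpha$-reachable graph of out-degree at most $(4\alpha)^x\log(2\Delta)$. One whose degree bound is larger by a factor $O(\log n)$ can be built in polynomial time.*

We recall the argument in our orientation. For $1\le i\le\log(2\Delta)$, cover $B(v,2^iC_{\min})$ by at most $(4\alpha)^x$ balls of radius $2^{i-1}C_{\min}/\alpha$, and join $v$ to their centers. Greedy set cover gives the efficient version.

## 3. Main Theoretical Results

We state the results here and prove them in Section 4 and the appendices. The first is the lower bound.

**Theorem 3.1** (Lower Bound for Full Probes)**.** *For every $k\ge4$, $\beta\ge1$, $\epsilon>0$ and $x$, there is a dataset of $n\ge\Omega(\Gamma)^x$ documents in a Euclidean space such that:*

1. *$C$ is a metric on the dataset, with doubling dimension at most $x$ and $\Delta\le\Gamma$;*
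2. *every randomized algorithm for the search problem makes at least $n/6$ full probes.*

The analysis of Gollapudi et al. (2025) requires $\alpha>k^2$. To match Theorem 3.1, we show that repeated searches can compensate for a smaller $\alpha$.

**Lemma 3.2** (Trading $\alpha$ for Restarts)**.** *Let $m$ be any metric and let $\theta\ge1$. Consider any $\alpha$-reachable graph with*

$$\alpha\ge16\left(1+\frac{k(\beta+k/\theta)}{\epsilon}\right).$$

*The search problem can be solved with success probability $0.9$ by $\lceil5e^\theta\rceil$ independent trials, using full probes, as follows.*

1. *If $\epsilon\le1$, each trial is a greedy search under a randomly weighted Chamfer distance, and it probes $\lceil\log\Delta\rceil+2$ neighborhoods.*
2. *For every $\epsilon>0$, there is a trial that probes $O(k\log(2k\Delta))$ neighborhoods.*

In the second case we bound only the probes, since a trial may scan the stored dataset between them. Taking $\theta=x$ and applying Lemma 2.6 gives our main theorem.

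**Theorem 3.3** (Probe Complexity of Chamfer Search)**.** *For $k\ge4$, $\beta$-balanced queries and doubling dimension at most $x$, the search problem requires $\Omega(\Gamma)^x$ full probes in the worst case. It can be solved with*

$$O(\Gamma)^x\log^2(2\Delta)\ \text{ full probes if }\epsilon\le1,\qquad O(\Gamma)^x\,k\log^2(2k\Delta)\ \text{ full probes for every }\epsilon>0.$$

*For $\epsilon\le1$, polynomial preprocessing suffices for query time $O(\Gamma)^xk^2\log^2(2\Delta)\log n$, counting each evaluation of $m$ as one step.*

Once $x\ge k/\beta$, the term quadratic in $k$ disappears. Such dimensions arise easily. If each of $k$ far-apart vectors independently takes one of two values at unit distance, the dataset is a Hamming cube and $x=\Omega(k)$.

This saving cannot be obtained from scores alone.

**Theorem 3.4** (Lower Bound for Score Probes)**.** *For every $k\ge4$, $\beta\ge1$, $\epsilon>0$ and $x$, there are a metric $m$ and a dataset of doubling dimension at most $x$ on which the search problem requires $\Omega(\Lambda)^x$ score probes. For $\epsilon\le1$, the metric can be taken to be Euclidean.*

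Theorem 3.4 covers every graph, beam width and restart rule driven by scores. It also applies to arbitrarily coarse approximation. For $\epsilon\ge k(\beta+k)$, score probes still cost $\Omega(k^2)^x$, while full probes cost only $2^{O(x)}k\log^2(2k\Delta)$.

The Euclidean instances above have dimension about $n$, and probe algorithms do not read coordinates. For fixed $x$, the following conditional bound has neither restriction.

**Theorem 3.5** (Hardness on the Line)**.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and fix $x$, $\epsilon>0$ and $\delta>0$. No data structure with $\mathrm{poly}(n,k)$ preprocessing time solves the search problem in query time $O(k^{2x-\delta})$. This holds even for vectors in $\mathbb R$, with $\beta=1$, doubling dimension at most $x$, $\Delta\le k^2$ and $n\le k^{2x}$.*

## 4. Theoretical Analysis

### 4.1. Proof of Theorem 3.1

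We build a large dataset of small doubling dimension in which a probe reveals nothing unless it hits the answer. The final step is the unstructured-search argument familiar from metric lower bounds (Krauthgamer & Lee, 2005; Har-Peled & Mendel, 2006).

Call a family of $n\ge2$ pairs $(p_\sigma,q_\sigma)$ *hidden* if:

- $p_\sigma$ is the only valid answer to $q_\sigma$;
- a probe of $p_\tau$ gives the same reply for all queries $q_\sigma$ with $\sigma\ne\tau$.

**Lemma 4.1** (Hiding lemma)**.** *Answering each query of a hidden family with probability $2/3$ requires at least $n/6$ probes.*

*Proof.* Fix the random bits of an algorithm that makes at most $T$ probes. Run it for at most $T$ probes, giving it the common reply each time. It probes or outputs at most $T+1$ documents. If $p_\sigma$ is not among them, the run on $q_\sigma$ is identical and fails. Averaging over $\sigma$ and the random bits gives $(T+1)/n\ge2/3$. Hence $T\ge 2n/3-1\ge n/6$. □

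To control the dimension, we index the documents by strings $\sigma\in[b]^L$. For a parameter $S>0$, define the scales

$$s_i=S\left(1+\frac1i\right)2^{-i},\qquad\text{so that}\qquad s_1=S,\qquad 2s_{i+1}=\left(1-\frac1{(i+1)^2}\right)s_i.$$

**Lemma 4.2** (Layering lemma)**.** *Suppose that whenever $\sigma\neq\tau$ first differ at position $j$, we can write*

$$C(p_\sigma,p_\tau)=\xi_j+\dots+\xi_L+\xi',\qquad \xi_i\in[2s_{i+1},s_i],\quad \xi'\in[0,s_{L+1}].$$

*Then the doubling dimension is at most $x$, and $\Delta\le2^{L+1}$.*

*Proof.* Put $h_j=s_j+\dots+s_{L+1}$. A pair that first differs at $j$ has distance in $[2h_{j+1},h_j]$, in both directions.

Consider a ball $B(p_\sigma,R)$ with at least two members. Let $j$ be the earliest position at which some member differs from $\sigma$, so that $R\ge2h_{j+1}$. Group the members by their $j$th symbol. Within each of these at most $b$ groups, all distances are at most $h_{j+1}\le R/2$, so any member serves as a center. Finally, $\Delta\le h_1/(2s_{L+1})\le2^{L+1}$, because $h_1\le2S$. □

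We assemble documents and queries from *blocks*, with every document and query having at least one vector in each block. The blocks are translated far apart along a common axis. Every vector is then matched within its own block, so $C$ is the sum of the contributions of the blocks. All vectors named $e$ or $f$ below are orthonormal and orthogonal to this axis.

The key gadget places many documents at exactly the same small distance from one query, in both directions, while keeping them far from each other.

**Lemma 4.3** (Amplifier lemma)**.** *Let $N\ge2$ and $g\ge1$ be integers, let $s>0$ and $0<\eta<1$, and put $M=\lceil12\eta^{-2}\log N\rceil$. There are lists $Q,A_1,\dots,A_N$ of at most $2gM$ real numbers each, and a number $\rho\le s/g$, such that*

$$C(Q,A_i)=C(A_i,Q)=\rho,\qquad (1-\eta)s\le C(A_i,A_j)\le s\quad(i\ne j).$$

*Moreover, $C$ is a metric on $\{A_1,\dots,A_N\}$.*

*Proof.* Choose $N$ uniformly random words in $\{0,1\}^M$. By Hoeffding's inequality, a given pair has Hamming distance outside $(1\pm\eta/2)M/2$ with probability at most $2e^{-\eta^2M/8}\le 2N^{-2.16}$. So with probability at least $1-N^{-0.16}>0.1$, every pair is in this range. Fix such words, and append to each its complement. Every extended word has exactly $M$ ones and $M$ zeros.

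Use $2M$ blocks on the line, one per position, and let $u=s/((1+\eta/2)gM)$. In each block:

- $Q$ has the single number $0$;
- $A_i$ has $2g-1$ copies of $0$ if its bit is one, and the single number $u$ if its bit is zero.

Then $|Q|=2M$, $|A_i|=2gM$, and $C(Q,A_i)=C(A_i,Q)=Mu\le s/g$.

Suppose that the original words $i$ and $j$ have Hamming distance $H$. There are $H$ blocks with bits $(1,0)$, each contributing $(2g-1)u$ to $C(A_i,A_j)$. There are also $H$ blocks with bits $(0,1)$, each contributing $u$. Hence $C(A_i,A_j)=2guH$. This is a multiple of the Hamming metric, and it lies between $\frac{1-\eta/2}{1+\eta/2}s\ge(1-\eta)s$ and $s$. □

**Stacking amplifiers.** To realize levels $1,\dots,J$, use for each $i\le J$ a separate amplifier with

$$N=b^i,\qquad s=s_i,\qquad \eta=(i+1)^{-2},\qquad g=g_i=\lceil i(i+1)s_i\rceil .$$

Document $p_\sigma$ receives the list indexed by the prefix $\sigma_1\cdots\sigma_i$, and every query receives $Q$. The stack has three properties.

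- **(A1)** Level $i$ adds a value in $[2s_{i+1},s_i]$ to $C(p_\sigma,p_\tau)$ if the prefixes of length $i$ differ, and adds $0$ otherwise.
- **(A2)** The stack adds the same number $\rho\le\sum_{i\le J}\frac1{i(i+1)}<1$ to every query-document distance, in both directions.
- **(A3)** The number of vectors it uses in each document or query is at most
$$\sum_{i\le J}O(xi^5)\,(Si^22^{-i}+1)=O\big(x(S+J^6)\big).$$

If $s_J\ge1$, then $2^J\le2S$ and so $J^6=O(S)$. In that case the bound in (A3) is at most $KxS$ for an absolute constant $K\ge1$.

*Proof of Theorem 3.1.* Set

$$\kappa=\lfloor k/2\rfloor,\qquad S=\max\left\{\beta,\frac{k}{4Kx}\right\},\qquad L=\left\lfloor\log\frac{S\kappa}{18\epsilon}\right\rfloor .$$

Then $S\kappa/\epsilon\le\Gamma=O(1+S\kappa/\epsilon)$. If $L<1$, then $\Gamma=O(1)$, and the hidden family $p_\sigma=q_\sigma=\{f_\sigma\}$ for $\sigma\in[b]$ proves the theorem. Otherwise $2^L=\Omega(\Gamma)$, so $n=b^L\ge\Omega(\Gamma)^x$. We build $p_\sigma$ and $q_\sigma$ from three parts.

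*Top levels.* Let $J$ be the number of $i\le L$ with $s_i>\beta$, and stack amplifiers for levels $1,\dots,J$. If $J\ge1$, then $S=k/(4Kx)$ and $s_J>1$, so the stack uses at most $k/4$ vectors. If $J=0$, it is empty and $\rho=0$.

*Remaining levels.* Let $t_i=s_i+\dots+s_L$, with $t_{L+1}=0$, and put $t=t_{J+1}\le2\beta$. Define

$$y_\sigma=t\,e_0+\sum_{i=J+1}^L\sqrt{\frac{t_i^2-t_{i+1}^2}{2}}\;e_{\sigma_1\cdots\sigma_i}.$$

In a new block, $p_\sigma$ has $\{0,y_\sigma\}$ and every query has $\{0\}$. We have $\|y_\sigma\|=t\sqrt{3/2}$. If $\sigma$ and $\tau$ first differ at $j$, then

$$\|y_\sigma-y_\tau\|=t_{\max(j,J+1)}\le\|y_\sigma\|.$$

Thus this block adds $\|y_\sigma-y_\tau\|$ to $C(p_\sigma,p_\tau)$, which amounts to $s_i$ for each level $i$ with $\max(j,J+1)\le i\le L$. It adds $0$ to $C(q_\sigma,p_\tau)$ and at most $2.5\beta$ to $C(p_\tau,q_\sigma)$.

*The target.* Let $\lambda=6\epsilon/\kappa$. In a final block, $p_\sigma$ has the vector $\lambda f_\sigma$, and $q_\sigma$ has $\kappa$ copies of $(\lambda+5/\kappa)f_\sigma$. This block adds:

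- $\sqrt2\lambda\le9\epsilon/\kappa\le s_{L+1}$ to the distance between distinct documents;
- $5$ to $C(q_\sigma,p_\sigma)$, and $5/\kappa\le2.5$ to $C(p_\sigma,q_\sigma)$;
- more than $\kappa\lambda+5=5+6\epsilon$ to $C(q_\sigma,p_\tau)$ for $\tau\ne\sigma$.

We now check the claims. Documents have at most $k/4+3\le k$ vectors, and queries have at most $k/4+1+\kappa\le k$. On the dataset, $C$ is a sum of pseudometrics and a positive multiple of the discrete metric, so it is a metric. Lemma 4.2 gives doubling dimension at most $x$ and $\Delta\le2^{L+1}\le\Gamma$.

Since $\rho<1$, for $\tau\neq\sigma$ we have

$$C(q_\sigma,p_\tau)>\rho+5+6\epsilon\ge(1+\epsilon)(\rho+5)=(1+\epsilon)\,C(q_\sigma,p_\sigma).$$

So $p_\sigma$ is the only valid answer to $q_\sigma$. The query is $\beta$-balanced, because

$$C(p_\sigma,q_\sigma)\le\rho+2.5\beta+2.5\le\beta(\rho+5).$$

Finally, $q_\sigma$ depends on $\sigma$ only through the direction $f_\sigma$, which is orthogonal to every vector of $p_\tau$ when $\tau\ne\sigma$. A full probe of $p_\tau$ therefore gives the same reply for all $\sigma\ne\tau$. The family is hidden, and Lemma 4.1 completes the proof. □

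### 4.2. Proof of Lemma 3.2

Fix a $\beta$-balanced query $q$ with nearest neighbor $a$. Let $r=C(q,a)$, and let $w$ be as in Lemma 2.5. By (1), knowing $w$ would let us estimate $C(a,p)$ to within $\beta r$.

Each trial guesses $w$ by drawing independent exponential weights $W_i$ of mean $k/\theta$. After all trials, the algorithm returns the probed document with the smallest unweighted score. The guess is in the spirit of random separation (Cai et al., 2006), and the use of memorylessness is familiar from follow-the-perturbed-leader (Kalai & Vempala, 2005).

**Lemma 4.4** (Reweighting lemma)**.** *With probability at least $e^{-\theta}/2$, every document $p$ satisfies*

$$C(a,p)-\beta r\;\le\;C_W(q,p)\;\le\;\left(\beta+\frac{4k}{\theta}\right)r+\left(1+\frac{4k^2}{\theta}\right)C(a,p). \tag{3}$$

*Proof.* The event that $W_i\ge w_i$ for all $i$ has probability $\prod_ie^{-\theta w_i/k}\ge e^{-\theta}$. Conditioned on this event, the coordinates of $Z=W-w$ are again independent exponentials of mean $k/\theta$. By Markov's inequality, with conditional probability at least $1/2$, both

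$$\sum_iZ_i\le4k^2/\theta\qquad\text{and}\qquad C_Z(q,a)\le4kr/\theta$$

hold. In that case (2) gives $0\le C_Z(q,p)\le4kr/\theta+(4k^2/\theta)C(a,p)$ for every $p$. Since $C_W=C_w+C_Z$, the claim follows from (1). □

With probability at least $1-e^{-5/2}>0.9$, some trial satisfies (3). It suffices to show that such a trial probes all of $N[v]$ for some $v$ with

$$C(a,v)\le16(\beta+k/\theta)\,r. \tag{4}$$

Indeed, reachability and (2) then give a document $t\in N[v]$ with

$$C(q,t)\le r+k\,C(a,t)\le r+k\,C(a,v)/\alpha\le(1+\epsilon)r.$$

*Proof of part 1.* Let $T=\lceil\log\Delta\rceil+1$, and start at any $v_0$. For $j=0,\dots,T$, probe $N[v_j]$ and let $v_{j+1}$ minimize $C_W(q,\cdot)$ over it.

Write $D_j=C(a,v_j)$, and choose $t\in N[v_j]$ with $C(a,t)\le D_j/\alpha$. Since $\epsilon\le1$, we have $\alpha\ge2(1+4k^2/\theta)$. Using both sides of (3),

$$D_{j+1}\le\beta r+C_W(q,v_{j+1})\le\beta r+C_W(q,t)\le(2\beta+4k/\theta)r+D_j/2 .$$

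As $D_0\le C_{\max}$, it follows that $D_T\le(4\beta+8k/\theta)r+C_{\min}/2$. Either $D_T=0$ or $C_{\min}\le D_T$, and in both cases $v_T$ satisfies (4). □

For large $\epsilon$, the value of $\alpha$ can be too small for this contraction. We instead measure progress separately for each query vector.

*Proof of part 2.* Begin by probing any document. Throughout the trial, let $z_i$ be the vector closest to $q_i$ among all vectors of probed documents, and let $R_i=m(q_i,z_i)$. Define

$$\ell_i(p)=\max\{0,\ m(z_i,p)-R_i\}.$$

Since $z_i$ belongs to the dataset, computing $\ell_i(p)$ requires no probe. By the triangle inequality,

$$\ell_i(p)\le m(q_i,p)\le\ell_i(p)+2R_i. \tag{5}$$

In each round, choose $v\in P$ minimizing $\sum_iW_i\ell_i(v)$, probe $N[v]$, and update the $z_i$ and $R_i$. Run $\lfloor k\log(32k\Delta)\rfloor+1$ rounds.

Let $R_i$ and $R_i'$ be the values before and after a round. Call the round *quiet* if

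$$R_i\le2R_i'+\frac{C_{\min}}{8k}\quad\text{for all }i.$$

We first show that some round is quiet. Both $R_i$ and $R_i'$ have the form $m(q_i,p)$ with $p\in P$, so $R_i-R_i'\le C_{\max}$ by (2). Whenever index $i$ violates the condition, $R_i$ therefore lies between $C_{\min}/(8k)$ and $2C_{\max}$, and it at least halves. Since $R_i$ never increases, this happens at most $\log(32k\Delta)$ times for each $i$. Hence a quiet round exists.

Consider such a round, with $\ell_i$ as at its start, and put $D=C(a,v)$. By the choice of $v$, together with (5) and (3),

$$\sum_iW_i\ell_i(v)\le\sum_iW_i\ell_i(a)\le C_W(q,a)\le(\beta+4k/\theta)r .$$

The event in the proof of Lemma 4.4 includes $W\ge w$, so the same bound holds for $\sum_iw_i\ell_i(v)$.

The round probes some $t$ with $C(a,t)\le D/16$. By (1), $\sum_iw_iR_i'\le C_w(q,t)\le\beta r+D/16$. Quietness and $\sum_iw_i\le k$ then give

$$\sum_iw_iR_i\le2\beta r+D/8+C_{\min}/8 .$$

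Combining these bounds with (1) and (5),

$$D\le\beta r+\sum_iw_i\ell_i(v)+2\sum_iw_iR_i\le(6\beta+4k/\theta)r+D/4+C_{\min}/4 .$$

Either $D=0$ or $C_{\min}\le D$. In both cases $D\le(12\beta+8k/\theta)r$, which implies (4). □

## 5. Conclusion

For balanced queries on doubling datasets, the base of the exponential cost of Chamfer search is $\Theta(\Lambda)$ with score probes and $\Theta(\Gamma)$ with full probes. The guarantee of Gollapudi et al. (2025) thus has the best possible base for a black-box use of the score. Looking inside the score improves that base to $\Gamma$ and no further.

Two questions remain:

- **Efficient Coarse Search.** For large $\epsilon$, our algorithm makes few probes but scans the stored dataset between them. Can its probe bound be achieved in running time, with polynomial preprocessing?
- **Real Embeddings.** Our hard instances rely on very uneven multiplicities, and our constants are large. We have not tested whether reweighted restarts improve recall on learned embeddings.

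## A. Proof of Theorem 3.4

We give one hidden family for each of the two terms of $\Lambda$, and use the family for the larger term. When $\epsilon\le1$, this is the first family. If $L<1$ in either construction, the corresponding term is $O(1)$, and the family $p_\sigma=q_\sigma=\{f_\sigma\}$ for $\sigma\in[b]$ suffices.

**The term $k(\beta+k)/\epsilon$.** With score probes, information in two blocks can cancel. This gives an amplifier whose size does not depend on $N$.

Given $g$ and $s$, let $\gamma=s/(\sqrt2(4g+\sqrt2))$ and $\gamma'=(1+\sqrt2)\gamma$. For $i\in[N]$, define lists on two blocks:

| | First block | Second block |
|---|---|---|
| $A_i$ | $4g-1$ copies of $\gamma e_i$ | $\gamma' e_i$ |
| $Q_i$ | $\gamma e_i$ | $-\gamma' e_i$ |

For $i\ne j$, we have $C(A_i,A_j)=\sqrt2((4g-1)\gamma+\gamma')=s$. Moreover,

$$C(Q_i,A_j)=\sqrt2(\gamma+\gamma')=2\gamma'=C(Q_i,A_i)=C(A_i,Q_i),$$

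and $2\gamma'\le s/g$.

Use this gadget in place of Lemma 4.3 in the proof of Theorem 3.1. At each level $i\le J$, both $p_\sigma$ and $q_\sigma$ receive the lists indexed by $\sigma_1\cdots\sigma_i$. Property (A1) is unchanged. The stack adds a common value $\rho<1$ to every $C(q_\sigma,p_\tau)$ and to every $C(p_\sigma,q_\sigma)$, which is all that the proof used from (A2).

When $s_J\ge1$, the stack now has at most $\sum_{i\le J}4g_i=O(S+J)\le K'S$ vectors, for an absolute constant $K'$. We may therefore take $S=\max\{\beta,k/(4K')\}$, which gives $n\ge\Omega(k(\beta+k)/\epsilon)^x$. The checks of size, dimension, balance and uniqueness of the answer are as before. The score $C(q_\sigma,p_\tau)$ has the same value for all $\sigma\ne\tau$, so the family is hidden from score probes.

**The term $k^2$.** Let $\kappa=\lfloor k/2\rfloor$, $S=\kappa/2$ and $L=\lfloor\log(\kappa^2/8)\rfloor$. Put $t_j=s_j+\dots+s_L\le\kappa$. Take two far-apart groups of points $\{y_\sigma\}$ and $\{z_\sigma\}$, indexed by $[b]^L$. When $\sigma$ and $\tau$ first differ at $j$, set

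$$m(y_\sigma,y_\tau)=\frac{t_j}{\kappa},\qquad m(z_\sigma,z_\tau)=\frac{2-t_j/\kappa}{\kappa}.$$

The first formula defines an ultrametric. The second defines a metric, since its values lie in $[1/\kappa,2/\kappa]$.

Let $p_\sigma$ consist of $\kappa$ copies of $y_\sigma$ and one copy of $z_\sigma$. Let $q_\sigma$ consist of one copy of $y_\sigma$ and $\kappa$ copies of $z_\sigma$. Then $C(p_\sigma,p_\tau)\in[t_j,t_j+2/\kappa]$ and $2/\kappa\le s_{L+1}$, so Lemma 4.2 applies.

We have $C(q_\sigma,p_\sigma)=C(p_\sigma,q_\sigma)=0$, while $C(q_\sigma,p_\tau)=2$ for all $\tau\ne\sigma$. The queries are thus balanced, and the family is hidden for every $\epsilon$. Its size is $b^L\ge\Omega(k^2)^x$. Lemma 4.1 finishes both cases. □

## B. Proof of Theorem 3.5

In the Orthogonal Vectors problem, we are given two lists $Y,Z$ of $N$ vectors in $\{0,1\}^d$, where $d=\lceil\log^2N\rceil$. We must decide whether $\langle y,z\rangle=0$ for some $y\in Y$ and $z\in Z$. Under randomized SETH, no bounded-error algorithm solves this in time $N^{2-\Omega(1)}$ (Williams, 2005; Impagliazzo et al., 2001). We use the standard device of splitting one list into small groups to absorb the preprocessing time (see, e.g., Rubinstein, 2018).

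Suppose that the data structure exists. We may assume $\delta<1$. Let $k=\lceil N^\gamma\rceil$ and $S=\lfloor\gamma_0k\rfloor$, for small constants $\gamma,\gamma_0>0$. Set

$$c=\lceil1+\epsilon\rceil,\qquad\kappa=\left\lfloor\frac k{2d}\right\rfloor,\qquad\lambda=\frac{3c}{\kappa},\qquad L=\left\lfloor\log\frac{S}{2d\lambda}\right\rfloor,\qquad n=b^L .$$

Then $2^L=\Theta(k^2/d^2)$, so $n=k^{2x}/\mathrm{polylog}\,N$. For large $N$, we also have $d\lambda\le\min\{1,s_{L+1}\}$.

Split $Z$ into groups of size $n$, repeating vectors to fill the last group. Index the vectors of a group as $z^\sigma$ for $\sigma\in[b]^L$. The document $p_\sigma$ and the query $q_y$, for $y\in Y$, consist of the following blocks on the line.

1. **Amplifiers.** Stack the amplifiers of Lemma 4.3 for all levels $1,\dots,L$. By (A3), they use $O(x(S+L^6))\le k/4$ vectors when $\gamma_0$ is small and $N$ is large.
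2. **One block per coordinate $i\in[d]$.** The document has $\{0\}$ if $z^\sigma_i=1$, and $\{0,\lambda\}$ otherwise. The query has $\kappa$ copies of $\lambda y_i$.
3. **One further block.** The document has $\{0\}$, and the query has two copies of $1$.

For large $N$, all lists have at most $k$ entries. The entries can be taken to be rationals of $O(\log k)$ bits. The codes of Lemma 4.3 are found once, by sampling and checking, in expected time $\mathrm{poly}(n,k)$.

The coordinate blocks add at most $d\lambda\le s_{L+1}$ to the distance between two documents. By (A1) and Lemma 4.2, the doubling dimension is at most $x$, and $\Delta\le2^{L+1}\le k^2$. By (A2),

$$C(q_y,p_\sigma)=\rho+2+3c\,\langle y,z^\sigma\rangle,\qquad C(p_\sigma,q_y)\le\rho+1+d\lambda\le C(q_y,p_\sigma).$$

Every query is therefore $1$-balanced. A document whose vector is orthogonal to $y$ has score below $3$, and every other document has score above $3c$. So if the group contains a vector orthogonal to $y$, every $(1+\epsilon)$-approximate answer identifies one.

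Build the data structure for each group, query it with every $q_y$, and test each returned pair for orthogonality. This procedure never accepts wrongly, and it finds an orthogonal pair with probability at least $2/3$ if one exists.

Choose $\gamma$ so small that $n$, the time to find the codes, and the time to build and preprocess one group are all $O(\sqrt N)$. Writing down a query takes time $\tilde O(k)\le\tilde O(k^{2x-\delta})$. The total time is therefore

$$\tilde O\left(N^{3/2}+\frac{N^2}{n}\,k^{2x-\delta}\right)=\tilde O\left(N^{3/2}+N^{2-\gamma\delta}\right),$$

which contradicts SETH. □
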